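# How Many Rounds Does AdaRank Need? Two Features Versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

AdaRank is a boosting algorithm designed to minimize a type one bound on ranking measures such as Mean Average Precision (MAP) and Normalized Discounted Cumulative Gain (NDCG). Its number of rounds is left to the user. We ask how many rounds it needs to reach the best training accuracy it will ever reach, and show that the answer changes sharply between two and three features. With two integer features bounded by $B$, and no ties, $O(B^3)$ rounds suffice for any number of queries and documents. With three features, no computable number of rounds suffices. From any Turing machine we construct a linearly separable training set on which the accuracy of AdaRank stays below $\varepsilon$ forever if the machine does not halt, and reaches 1 if it does. No ties occur, and the length of the document lists depends only on $\varepsilon$. With five features, undecidability persists even if every step size is changed by an arbitrary bounded factor. Both negative results rest on a general theorem: training data can make AdaRank follow essentially any feature selection rule defined by homogeneous linear inequalities.

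*Key words:* Learning to rank, AdaRank, Stopping rules, Undecidability

## 1. Introduction

A learning to rank algorithm receives queries with labeled documents and produces a function that orders documents. The result is judged by a measure such as MAP or NDCG, so it is attractive to use that measure in training as well.

Xu, Li, Liu, Peng, Lu, and Ma [14] organize such methods by the upper bound they minimize. Their algorithm for the type one bound is AdaRank, which first appeared in [13]. It repeatedly reweights the queries by their current performance and increases the coefficient of the feature that does best under those weights. The learning curves reported in [14] level off within about a hundred rounds. The accompanying guarantee, however, involves quantities that are known only after the run, and does not say how to choose the number of rounds $T$.

This leaves three questions. (1) Which sequences of models can AdaRank produce? (2) How large must $T$ be before further rounds are useless? (3) Does the answer depend on the exact formula for the step size? To our knowledge these questions have not been studied. We answer them for AdaRank with single features as weak rankers, the version used in [14].

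(1) Take any rule that selects a feature from the signs of finitely many linear forms in the current model. Apart from a normalization and small neighborhoods of the coordinate axes, some training set makes AdaRank follow this rule exactly.

(2) With two features, $O(B^3)$ rounds suffice. With three features, no computable stopping rule secures any fixed fraction of the accuracy that AdaRank would eventually reach. This holds on data for which linear programming finds a perfect model.

(3) With five features, undecidability holds for all step sizes within a given factor of the prescribed ones.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the framework for steering AdaRank, and Section 5 applies it to the number of rounds. Section 6 discusses the results and Section 7 concludes. The theorems are proved in the appendices.

## 2. Related Work

For several related algorithms, separability of the data gives a bound on training time. AdaBoost reaches zero training error on $m$ examples with margin $\gamma$ in $O(\gamma^{-2}\log m)$ rounds [7]. Perceptron methods for ranking have margin-based bounds on their cumulative NDCG and average precision losses [5]. The example weights of AdaBoost can cycle [10] or fail to approach any cycle [12], but neither behavior affects its bound on training error. Our negative results concern the training accuracy itself.

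The closest results are on the computational power of other learning dynamics. Chatziafratis, Roughgarden, and Wang [4] encode polynomial-space computations in online gradient descent, in growing dimension. Andrade, Frongillo, and Piliouras [1] prove that continuous-time replicator dynamics is Turing complete, using at most $\binom{76}{18}+1$ actions. In discrete time they simulate only bounded computations. We obtain unbounded simulation by a discrete training algorithm from its standard initialization, and determine the smallest possible number of parameters.

Reachability is undecidable for systems with piecewise constant derivatives in three dimensions, although it is decidable in the plane [2]. Undecidability also arises for piecewise affine maps of $\mathbb Z^2$ [3]. The dynamics available to us is more restricted. A step can only increase one coordinate, and its choice depends only on the direction of the model, which for three features is a point of a triangle.

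We use Conway's FRACTRAN [6] and Minsky's counter machines [9] as sources of undecidability. Storing a counter in the exponent of a real number is a standard device for hybrid systems [8]. The degree reduction in Appendix C is an instance of a theorem of Varchenko and Gelfand [11].

## 3. Learning to Rank with AdaRank

A training set has $m$ queries. Each query has a list of labeled documents with feature vectors in $\mathbb Z^d$. A model $w\in\mathbb R^d$ sorts the documents by decreasing inner product with $w$, breaking ties by list order. The value of the measure on query $i$ is $E_i(w)\in[0,1]$, and it depends only on the resulting sequence of labels. The *accuracy* of $w$ is $\bar E(w)=\frac1m\sum_iE_i(w)$. The training set is *separable* if some model with positive entries has accuracy 1 without ties between differently labeled documents.

Let $\mathbf e_k$ be the $k$th unit vector and $A_{ik}=E_i(\mathbf e_k)$. AdaRank starts from $w_0=0$ and uniform query weights $P_1$. In round $t$ it selects a feature $k_t$ that maximizes the *weighted performance* $\sum_iP_t(i)A_{ik}$. Writing $\varphi(t)$ for the maximum, it sets

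$$
\alpha_t=\frac12\ln\frac{1+\varphi(t)}{1-\varphi(t)},\qquad
w_t=w_{t-1}+\alpha_t\mathbf e_{k_t},\qquad
P_{t+1}(i)\propto e^{-E_i(w_t)}. \tag{1}
$$

Its aim is to minimize the exponential type one bound $\sum_ie^{-E_i(w)}$.

For an integer $C\ge1$, a *$C$-perturbed run* multiplies each $\alpha_t$ by an arbitrary factor in $[1/C,C]$. The case $C=1$ is AdaRank itself. A run is *regular* if:

- $0<\varphi(1)<1$;
- the maximizing feature is unique in every round;
- none of $\mathbf e_1,\dots,\mathbf e_d,w_1,w_2,\dots$ gives equal scores to two differently labeled documents of a query.

A regular run does not depend on any tie-breaking convention.

Our constructions have one relevant document per query. If it is at position $r$, the measure equals $\rho(r)=1/r$ for MAP and Mean Reciprocal Rank (MRR), and $\rho(r)=1/\log_2(r+1)$ for NDCG. Table 1 collects the notation.

**Table 1: Notation.**

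| Symbol | Meaning |
|---|---|
| $m$, $d$ | Numbers of queries and features |
| $E_i(w)$, $\bar E(w)$ | Measure on query $i$, and its mean |
| $A_{ik}$ | Measure of feature $k$ on query $i$ |
| $w_t$, $k_t$, $\alpha_t$ | Model, feature, and step of round $t$ |
| $\rho(r)$ | Measure when the only relevant document is at position $r$ |

## 4. Steering Framework

A *test* is a nonzero vector $\ell\in\mathbb Z^d$. It *fires* at $v\in\mathbb R^d$ if $\ell^\top v>0$. Tests $\ell_1,\dots,\ell_J$ give a firing pattern $u(v)\in\{0,1\}^J$. A *rule* consists of such tests, a function $\kappa:\{0,1\}^J\to\{1,\dots,d\}$ with $\kappa(0)=1$, and a nonempty subset of *goal tests*. For an integer $\Lambda\ge2$, let

$$
\Omega_\Lambda=\Big\{v\in\mathbb R_{\ge0}^d:\ v_k<\Lambda\sum_{j\ne k}v_j\ \text{ for all }k\Big\}.
$$

This is the nonnegative orthant with narrow cones around the axes removed.

**Theorem 1.** *Let the measure be MAP, MRR, or NDCG, and let $d\ge2$. From a rule, an integer $\Lambda\ge 2$, and a rational $\varepsilon\in(0,1/2)$, one can compute a training set with one relevant document per query and constants $\bar\alpha_1,\dots,\bar\alpha_d>0$ with the following properties. Write each model as $w=(\bar\alpha_1v_1,\dots,\bar\alpha_dv_d)$.*

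*(a) Rounds 1 and 2 select features 1 and 2 as unique maximizers, with steps $\bar\alpha_1$ and $\bar\alpha_2$. The accuracy after round 1 is at most $\varepsilon$.*

*(b) From any model with $v\in\Omega_\Lambda$, the next round selects $k=\kappa(u(v))$ as the unique maximizer, with step $\bar\alpha_k$.*

*(c) For $v\in\Omega_\Lambda$, the accuracy is at most $\varepsilon$ if some goal test fires, at least $1-\varepsilon$ if no goal test fires, and 1 if no test fires.*

*(d) Differently labeled documents tie at $v\in\Omega_\Lambda\cup\{\mathbf e_1,\dots,\mathbf e_d\}$ only if some test vanishes at $v$.*

The proof is in Appendix A. In the coordinates $v$, AdaRank therefore performs the lattice walk

$$
v\ \longmapsto\ v+\mathbf e_{\kappa(u(v))} \tag{2}
$$

from $\mathbf e_1+\mathbf e_2$, for as long as the walk stays in $\Omega_\Lambda$.

This freedom exists because AdaRank weights a query by its performance at the current model, but evaluates a feature by its performance on a coordinate axis. Documents that matter only near the axes let us set these two quantities separately.

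## 5. The Number of Rounds

### 5.1. Two Features

With two features, the direction of the model moves along an interval in ever smaller steps. It soon becomes trapped.

**Theorem 2.** *Let $d=2$, let all feature values be integers in $[-B,B]$, and let the measure be arbitrary. In a regular $C$-perturbed run, for every $t\ge 1$ there is a round $t'\le4224\,C^4B^3$ such that $E_i(w_{t'})=E_i(w_t)$ for all $i$.*

The proof is in Appendix B. The best accuracy and the smallest type one bound of the entire run are thus attained within this many rounds.

### 5.2. Three Features

**Theorem 3.** *Let the measure be MAP, MRR, or NDCG, and let $\varepsilon\in(0,1/2)$ be rational. From a Turing machine $\mathcal M$ one can compute a separable training set with three features on which the run of AdaRank is regular and the following hold.*

1. *If $\mathcal M$ halts on empty input, then $\bar E(w_t)=1$ for some $t$.*
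2. *Otherwise $\bar E(w_t)\le\varepsilon$ for all $t\ge1$.*

*Each query has one relevant document, and its number of documents is bounded by a function of $\varepsilon$ alone.*

The proof is in Appendix C. A FRACTRAN program repeatedly multiplies an integer $N$ by the first fraction in a list that gives an integer product. We arrange that the fractions increase, $1<r_1<\dots<r_s$, and store $N$ in the lattice point

$$
(x,y,z)=\Big(N,\ \frac{3N+1}2,\ N\Big).
$$

The walk raises $x$ one unit at a time. It lands on the plane $x=r_jz$ if $r_jN$ is an integer, and steps over that plane otherwise. The first plane on which it lands therefore identifies the first applicable fraction. The walk then raises $y$, and finally $z$, to store the new integer. The quantity $2y-3z=1$ serves as a unit of length, which lets homogeneous strict inequalities recognize an exact landing.

For example, the fractions $5/3$ and $3$ produce $1,3,5,\dots$, and the corners of the walk are

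$$
(1,2,1)\to(3,2,1)\to(3,5,1)\to(3,5,3)\to(5,5,3)\to(5,8,3)\to(5,8,5)\to\cdots.
$$

**Corollary 1.** *Fix $c\in(0,1]$ and one of the three measures. No algorithm, given a separable three-feature training set with a regular run, always outputs a number $T$ such that*

$$
\max_{1\le t\le T}\bar E(w_t)\ \ge\ c\,\sup_{t\ge1}\bar E(w_t).
$$

*Proof.* Apply Theorem 3 with $\varepsilon<c$. The first $T$ rounds of a regular run can be simulated, because all relevant comparisons are strict inequalities between computable reals. Their best accuracy is at least $c$ if $\mathcal M$ halts and at most $\varepsilon$ otherwise. This would decide the halting problem. ∎

For the same reason, when a perfect round exists, the first one is not bounded by any computable function of the size of the training set.

### 5.3. Perturbed Step Sizes

The three-feature construction uses exact lattice arithmetic. Two more features remove this dependence.

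**Theorem 4.** *Let the measure be MAP, MRR, or NDCG. From a Turing machine $\mathcal M$, an integer $C\ge1$, and a rational $\varepsilon\in(0,1/2)$, one can compute a training set with five features such that the following hold.*

1. *If $\mathcal M$ halts on empty input, every $C$-perturbed run reaches accuracy at least $1-\varepsilon$.*
2. *Otherwise every $C$-perturbed run has accuracy at most $\varepsilon$ in all rounds.*

The proof is in Appendix D. Here ties are broken by list order, and separability is not claimed.

### 5.4. Summary of Results

Table 2 compares the three cases.

**Table 2: Rounds needed to approach the best accuracy of a run.**

| Features | Step sizes | Rounds |
|---|---|---|
| 2 | Exact or perturbed, regular run | $O(C^4B^3)$ |
| 3 | Exact, regular run | No computable bound |
| 5 | Any $C$-perturbation | No computable bound |

## 6. Discussions

Our results are consistent with Theorem 4 of [14], which bounds the accuracy below by one minus a product over the rounds. The proof of that theorem shows that the product is at least $\frac1m\sum_ie^{-E_i(w_T)}\ge1/e$. It therefore never certifies an accuracy above $1-1/e$.

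The difficulty in Theorem 3 lies in the algorithm. A perfect model for the same data solves a linear system with one inequality for each irrelevant document, and can be found in polynomial time. This bears on the proposal in [14] to train with a type one bound first and a type two bound afterwards. By Corollary 1, no computable switching time can guarantee that the AdaRank phase has finished making progress.

Undecidability also holds for the truncated measure NDCG@$N$ with $N\ge3$. The end of Appendix C shows that it is undecidable whether accuracy 1 is reached, although without the gap between $\varepsilon$ and 1.

All of these are worst-case statements. The constructed training sets are large and artificial, and do not contradict the quick convergence observed on benchmarks. Variants that forbid repeated selection of a feature, or use other weak rankers, are not covered.

## 7. Conclusion and Future Work

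Training data can steer AdaRank along essentially any walk defined by homogeneous linear tests. With two features, the number of useful rounds is polynomial in the feature range. With three, it has no computable bound, even on separable data with short lists and no ties.

Three questions remain. We do not know whether Theorem 4 holds with three or four features, whether the exponent 3 in Theorem 2 is optimal, or whether undecidability occurs when every query has only two documents.

## A. Proof of Theorem 1

Put $g(r)=e^{-\rho(r)}$. The queries come in *bundles* of equal size. A bundle is specified by a multiset of tests, its *core*, and a vector $\beta\in\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$, its *bias*.

**Step 1: the bundles.** Define $h_k(u)=-1$ if $u\ne0$ and $\kappa(u)\ne k$, and $h_k(u)=0$ otherwise. On $\{0,1\}^J$ this is an integer polynomial without constant term. Since $u_j^2=u_j$, we can write every $h_k$ as a sum of signed monomials $\sigma u_{j_1}\cdots u_{j_D}$, with $\sigma=\pm1$ and a common number $D\ge1$ of factors. Factors and monomials may repeat.

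Choose $M$ with $2^D\rho(M+1)<1/2$. Since $0\le 1-g(r)\le\rho(r)$,

$$
\gamma:=\sum_{j=0}^D(-1)^j\binom Dj\big(1-g(1+jM)\big)\ \ge\ 1-\frac1e-2^D\rho(M+1)>0 .
$$

For Boolean arguments,

$$
\sum_{U\subseteq\{1,\dots,D\}}(-1)^{|U|+1}\,g\Big(1+M\sum_{p\in U}u_{j_p}\Big)=\gamma\,u_{j_1}\cdots u_{j_D}. \tag{3}
$$

Indeed, if some $u_{j_p}=0$, the terms cancel in pairs. Otherwise the sum is $\gamma$.

For each signed monomial of each $h_k$, and each $U\subseteq\{1,\dots,D\}$, create a bundle. Its core has $M$ copies of $\ell_{j_p}$ for every $p\in U$, and its bias is $\sigma(-1)^{|U|+1}\mathbf e_k$.

Next choose $M'$ with $\rho(M'+1)\le\varepsilon/2$. A *ballast bundle* has bias 0 and a core with $M'$ copies of every goal test. Add at least one, and enough that they form a fraction at least $1-\varepsilon/2$ of all bundles. Let $G$ be the total number of bundles. The biases sum to zero.

**Step 2: the step sizes.** Choose $R<R'$, both of the form $2^j-1$, with $R$ larger than the size of every core. Then $\rho(R)$ and $\rho(R')$ are rational, and $\rho(R)\le\varepsilon/2$. Put $\Delta=\rho(R)-\rho(R')$.

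For rational $\lambda>1$, the numbers $(\lambda^n-1)/(\lambda^n+1)$, $n\ge 0$, increase from 0 to 1, with gaps that tend uniformly to zero as $\lambda\to1$. We can therefore find $\lambda$ and positive integers $n_1>\dots>n_d$ such that the rationals

$$
\varphi_k=\frac{\lambda^{n_k}-1}{\lambda^{n_k}+1},\qquad \theta_k=\frac{\varphi_k-\rho(R')}{\Delta}
$$

satisfy $\theta_k\in(1/3,2/3)$ and

$$
\varphi_1-\varphi_d<\Delta\cdot\min\Big\{\frac{\gamma}{4G},\ \frac29\big(g(R')-g(R)\big)\Big\}. \tag{4}
$$

By (1), weighted performance $\varphi_k$ gives the step $\bar\alpha_k=\frac{n_k}2\ln\lambda$. Let $L$ be a multiple of 4 such that every $L\theta_k$ is an integer.

**Step 3: the queries.** A bundle with bias $\beta$ has $L^d$ queries, indexed by $(i_1,\dots,i_d)\in\{1,\dots,L\}^d$. For such a query, put $R_k=R$ if $i_k\le L(\theta_k+\beta_k/4)$, and $R_k=R'$ otherwise. Let $\omega_k$ be the vector with $k$th entry 1 and all other entries $-\Lambda$. The query contains:

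- one relevant document, listed first, with vector 0;
- one irrelevant document for each member of the core, with that member as its vector;
- for each $k$, exactly $R_k-1-c_k$ irrelevant documents with vector $\omega_k$, where $c_k\le R-1$ is the number of core members with positive $k$th entry.

Finally, multiply the $k$th entry of every document vector by $\prod_{j\ne k}n_j$. Under $w=(\bar\alpha_kv_k)_k$, a document with original vector $\ell$ now has score $\ell^\top v$ times a common positive constant.

Feature $k$ alone puts the relevant document at position $R_k$. Hence

$$
\sum_{i\in\text{bundle}}(A_{ik}-\varphi_k)=\frac{L^d\Delta}{4}\,\beta_k. \tag{5}
$$

For $v\in\Omega_\Lambda$, every $\omega_k^\top v$ is negative. In all queries of a bundle, the position of the relevant document is then one plus the number of core members that fire. Since the $\omega_k$ also have no zero entries, (d) follows.

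If a goal test fires, every ballast query has value at most $\varepsilon/2$. If none fires, every ballast query has value 1. If no test fires, every query has value 1. This proves (c).

**Step 4: the selected feature.** Let $v\in\Omega_\Lambda$ and $Z=\sum_ie^{-E_i(w)}\le GL^d$. By (3) and (5), the weighted performance of feature $k$ is

$$
\varphi_k+\frac1Z\sum_ie^{-E_i(w)}(A_{ik}-\varphi_k)=\varphi_k+\frac{L^d\Delta\gamma}{4Z}\,h_k(u(v)).
$$

If $u(v)=0$, feature $1=\kappa(0)$ wins with value $\varphi_1$. Otherwise feature $k=\kappa(u(v))$ has value $\varphi_k\ge\varphi_d$, while every other feature has value at most $\varphi_1-\Delta\gamma/(4G)<\varphi_d$. This proves (b).

In round 1 the weights are uniform. Since the biases sum to zero, (5) gives feature $k$ the value $\varphi_k$. Feature 1 wins, and its accuracy is $\varphi_1\le\varepsilon$.

In round 2 a query has weight proportional to $g(R_1)$, whatever the size of the first step. Let $k\ne1$. Within a bundle, $R_1$ and $R_k$ vary independently. The bundle's weighted sum of $A_{ik}-\varphi_k$ is therefore (5) times its mean of $g(R_1)$. All bundles with $\beta_k\ne0$ have $\beta_1=0$, and so have the same mean. Their contributions cancel, and feature $k$ again has value $\varphi_k$.

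For feature 1, a fraction $\theta_1$ of all queries have $R_1=R$. Its value in round 2 is thus

$$
\varphi_1-\Delta\,\frac{\theta_1(1-\theta_1)\big(g(R')-g(R)\big)}{\theta_1g(R)+(1-\theta_1)g(R')}\ \le\ \varphi_1-\frac29\Delta\big(g(R')-g(R)\big)<\varphi_d,
$$

by (4). Feature 2 wins, which proves (a). All choices above are effective. ∎

**Remark.** Suppose we use integer polynomials without constant term that agree with the $h_k$ only on some firing patterns. Then (b) holds for those patterns, and (a), (c), and (d) are unaffected. A query has at most $R+dR'$ documents. For a fixed measure, this number can be chosen to depend only on $d$, $D$, $\varepsilon$, and the number of goal tests.

## B. Proof of Theorem 2

We first show that all steps have comparable size. Let $o_t=\varphi(t)/(1-\varphi(t))$. Then

$$
o_t=\max_k\frac{\sum_ig_iA_{ik}}{\sum_ig_i(1-A_{ik})},
$$

where the unnormalized query weights $g_i$ lie in $[1/e,1]$. Hence $o_t/o_1\in[1/e,e]$. The step $\alpha_t=\frac12\ln(1+2o_t)$ is an increasing concave function of $o_t$ that vanishes at 0, so $\alpha_t/\alpha_1\in[1/e,e]$ as well. Since $e^2<8$, we may rescale all models so that every perturbed step lies in $[1,K]$, where $K=8C^2$.

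Write $w_t=(X_t,Y_t)$ and $s_t=Y_t/(X_t+Y_t)$. Two differently labeled documents with feature difference $(a,b)$ tie at $s\in[0,1]$ only if $s=a/(a-b)$. Call these values *breakpoints*. By regularity, none of $0,1,s_1,s_2,\dots$ is a breakpoint.

Breakpoints have denominators at most $4B$. They cut $[0,1]$ into intervals of length at least $1/(16B^2)$, and none exceeds $1-1/(4B)$. The interval containing $s_t$ determines every $E_i(w_t)$, and therefore determines $k_{t+1}$. Feature 2 moves $s_t$ weakly to the right, and feature 1 moves it weakly to the left.

We have $|s_{t+1}-s_t|\le K/(t+1)$. From round $t_0=16KB^2$ on, each step therefore stays in the same interval or enters an adjacent one. By symmetry assume $k_{t_0+1}=2$, and put $t_1=t_0+4KBt_0$.

**Case 1:** there is a first $t\in(t_0,t_1]$ with $k_{t+1}=1$. Then $s_{t-1}$ and $s_t$ lie in adjacent intervals. The left one moves the model to the right, and the right one moves it to the left. The run never leaves these two intervals.

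**Case 2:** there is no such $t$. Then $X_{t_1}=X_{t_0}\le Kt_0$ and $Y_{t_1}\ge4KBt_0$, so $s_{t_1}>1-1/(4B)$. The run is in the last interval, which selects feature 2. It stays there forever.

In both cases, every interval that is ever visited is visited by round

$$
t_1=128C^2B^2(1+32C^2B)\le4224\,C^4B^3 .\qquad∎
$$

## C. Proof of Theorem 3

**Step 1: increasing fractions.** In the FRACTRAN game with positive rationals $f_1,\dots,f_k$, the current positive integer is multiplied by the first $f_j$ that gives an integer. The game stops if there is none. By Conway's theorem [6], one can compute from $\mathcal M$ such a list and a starting integer $N^\circ$ for which the game stops exactly when $\mathcal M$ halts.

We may assume that no $f_j$ is an integer. Otherwise the game never stops, and we replace it by the game $3/5,\,5/3$ started at 3. By renaming primes, we may also assume that $N^\circ$ and all numerators and denominators are odd.

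Take two new odd primes $\mu$ and $\nu$, put $s=k+1$, and define

$$
r_j=f_j\,\nu^{m_j}\quad(j\le k),\qquad r_*=\nu^{m_*}/\mu,\qquad r_s=N^\circ\mu\,\nu^{m_s}.
$$

Choose the nonnegative integer exponents so that $1<r_1<\dots<r_{s-1}<r_*<r_s$.

Let $N_0=1$ and $N_{n+1}=r_jN_n$, where $j\in\{1,\dots,s\}$ is the least index giving an integer. The fraction $r_*$ is not used in this recurrence. Since $r_s$ is an integer, the sequence is infinite, and all its terms are odd.

At $N_0$ only $r_s$ applies, and $r_*N_0$ is not an integer. From $N_1$ until the original game stops, each term is the current integer of that game times $\mu$ times a power of $\nu$. Therefore

$$
\mathcal M\text{ halts}\iff\text{for some }n,\quad N_{n+1}=r_sN_n\ \text{ and }\ r_*N_n\in\mathbb Z. \tag{6}
$$

**Step 2: the rule.** Write $r_j=p_j/q_j$ in lowest terms for $j\in\{1,\dots,s,*\}$. For $v=(x,y,z)$ define

$$
a=2y-3x,\qquad b=2y-3z,\qquad \delta=x-z,\qquad \xi_j=q_jx-p_jz .
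$$

Up to signs, which are fixed in Step 4, the tests are

$$
b\pm6\xi_j,\qquad a\pm6\xi_j,\qquad T_1=3a+4\delta,\qquad T_2=2\delta-a,\qquad T_3=b+6\delta .
$$

Each has three nonzero coefficients in $x,y,z$. The rule is as follows.

- Select feature 2 if $T_3<0$, or if $6|\xi_j|<\min(b,-a)$ for some $j\in\{1,\dots,s\}$.
- Otherwise select feature 3 if $T_1>0$ and $T_2>0$.
- Otherwise select feature 1.

Wherever no test vanishes, this choice is a function of the firing pattern.

**Step 3: the walk.** At $(1,1,0)$ we have $a=-1$, $b=2$, $\xi_j=q_j\ge1$, and $(T_1,T_2,T_3)=(1,3,8)$. The walk (2) moves to $(1,1,1)$. There $a=b=-1$ and $(T_1,T_2,T_3)=(-3,1,-1)$, so it moves to $(1,2,1)$.

Let $N=N_n$ and $N'=N_{n+1}$. We show that the walk goes from $(N,\frac{3N+1}2,N)$ to $(N',\frac{3N'+1}2,N')$ along three legs.

*Leg 1* consists of the points $(x,\frac{3N+1}2,N)$ with $N\le x<N'$. Here $b=1$, $\delta\ge0$, $a=1-3\delta$, and $T_3>0$. For $j\le s$, the inequality $6|\xi_j|<1$ would give $x=r_jN$. This is impossible, because $N'$ is the smallest integer among $r_1N,\dots,r_sN$. The values $T_1=3-5\delta$ and $T_2=5\delta-1$ are nonzero and have opposite signs. Feature 1 is selected.

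*Leg 2* consists of the points $(N',y,N)$ with $\frac{3N+1}2\le y<\frac{3N'+1}2$. Here $a\le-1$ and $b\ge1$ are odd, so $T_1,T_2,T_3$ are odd. Also $\xi_j=0$ for the index with $N'=r_jN$. Feature 2 is selected.

*Leg 3* consists of the points $(N',\frac{3N'+1}2,z)$ with $N\le z<N'$. Here $a=1$, $\delta\ge1$, $b=1+3\delta$, and $T_1,T_2,T_3>0$. Feature 3 is selected.

Neither $a$ nor $b$ is a multiple of 6 at any of these points, including the two initial ones. Thus no test vanishes on the walk. On all three legs, $z\le x\le r_sz$ and $y\le2x$. The walk from $(1,1,0)$ therefore lies in $\Omega_\Lambda$ for $\Lambda=r_s+1$.

**Step 4: the goal.** A *probe point* is a point $(r_*N,\frac{3N+1}2,N)$, where $N$ is a positive odd integer and $r_*N\in\mathbb Z$. Probe points exist, for instance with $N=\mu$, and they lie in $\Omega_\Lambda$.

At a probe point, $b=1$, $a=1-3\delta$, and $\delta\ge1$. Hence $T_1<0$ and $T_2,T_3>0$. Every other test has a value $1+cN$, where $c$ does not depend on $N$ and $cN$ is an integer multiple of 3. This value is positive if $c\ge0$ and negative otherwise. So each test has the same nonzero sign at all probe points.

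Orient every test to be negative at probe points. At such points $\xi_j\ne0$ for $j\le s$, so the rule selects feature 1. Thus $\kappa(0)=1$, as required.

The goal tests are the five tests whose negativity expresses

$$
-b<6\xi_*<b,\qquad b<6\xi_{s-1},\qquad b<-6\xi_s,\qquad T_1<0. \tag{7}
$$

Probe points satisfy (7). Conversely, suppose a point of the walk satisfies (7). Since $b>0$, it is not $(1,1,1)$. Since $T_1<0$, it is not $(1,1,0)$ and is not on a third leg. Since $r_{s-1}<x/z<r_s$, it is not on a second leg. It is therefore on a first leg, where $b=1$ forces $\xi_*=0$. So it is a probe point.

A first leg contains a probe point exactly when $r_*N_n$ is an integer smaller than $N_{n+1}$. By (6), the walk visits a probe point if and only if $\mathcal M$ halts.

Now apply Theorem 1. Parts (a) and (b) show that AdaRank follows the walk. Parts (a) and (c) give accuracy 1 at probe points and at most $\varepsilon$ in all other rounds. The maximizers are unique, and (d) excludes score ties, so the run is regular. Any probe point witnesses separability, whether or not it is visited.

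**Step 5: short lists.** Consider nonzero points of $\mathbb R^3_{\ge0}$ at which no test vanishes. Their firing patterns are unchanged by scaling them onto the plane $x+y+z=1$. Three lines cut a plane into at most seven regions, so any three tests miss one of their eight patterns.

The indicator of a missing pattern is a product of three factors of the form $u_j$ or $1-u_j$, and it vanishes at all points under consideration. Expanding it expresses the product of the three variables as an integer polynomial of degree at most 2. Repeated substitution reduces every $h_k$ to degree at most 2 on these points. The constant term is the value at a probe point, which is 0.

By the remark in Appendix A, we may take $D=2$. Since $d=3$ and there are five goal tests, the list length is bounded in terms of $\varepsilon$ alone. ∎

**Truncated NDCG.** For NDCG@$N$ with $N\ge3$, use Appendix A with $D=2$, $M=1$, $R=3$, and $R'=N+1$. Then $\rho(R)=1/2$ and $\rho(R')=0$ are rational, and $\gamma=2g(2)-g(1)-g(3)>0.08$. Replace the ballast by five bundles of bias 0, each with one goal test as its core. The computation of the selected features and steps is unchanged. The accuracy equals 1 exactly in the rounds at probe points.

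## D. Proof of Theorem 4

We use the coordinates $v$ of Theorem 1. A perturbed step adds a number in $[1/C,C]$ to the selected coordinate.

**Step 1: running a recurrence.** Let $\Psi(s,s',s'')$ consist of finitely many rational linear pieces, selected by rational homogeneous linear inequalities. With indices modulo 5, call coordinate $i$ *ready* if

$$
v_{i-4}\le v_{i-3}\le v_{i-2}\le v_{i-1},\qquad
v_{i-1}>\Psi(v_{i-4},v_{i-3},v_{i-2}),\qquad
v_i\le\Psi(v_{i-3},v_{i-2},v_{i-1}).
$$

The rule selects the first ready coordinate, or coordinate 1 if there is none. This is a function of the firing pattern of finitely many tests. We include the test $\mathbf e_1$, which always fires after round 1, so we are free to set $\kappa(0)=1$.

Put $s_n=0$ for $n\le0$, and let $s_1\in[1/C,C]$ be the first step. We claim that the run writes terms $s_n$ into the coordinates $n\bmod5$ in turn, with

$$
0<s_{n+1}-\Psi(s_{n-2},s_{n-1},s_n)\le C, \tag{8}
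$$

provided that $\Psi(s_{n-2},s_{n-1},s_n)\ge s_n$ at each stage.

Suppose coordinates $i-4,\dots,i-1$ hold $s_{n-3},\dots,s_n$, where $n\ge1$. Coordinate $i$ starts at $s_{n-4}$ and is ready until it exceeds $\Psi(s_{n-2},s_{n-1},s_n)$. During this time no other coordinate is ready:

- coordinate $i+1$ fails its second condition;
- coordinate $i-1$ fails its third condition;
- the first condition for $i+2$ or $i+3$ would give $s_n=v_{i-1}\le v_{i+1}=s_{n-3}$, which is false.

So coordinate $i$ is raised until it passes its threshold, and it overshoots by at most $C$. The forced choice of feature 2 in round 2 agrees with this. The claim follows by induction.

**Step 2: encoding a counter machine.** By Minsky's theorem [9], one can compute a two-counter machine that, started in state 1 with empty counters, halts exactly when $\mathcal M$ does. Let its states be $1,\dots,Q$. We may assume that each nonhalting state does exactly one of three things: increment a counter, decrement a counter known to be positive, or branch on whether a counter is zero. Let $d_i(q)\in\{-1,0,1\}$ be the change of counter $i$ in state $q$. Put

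$$
\Gamma=40C^2,\qquad H=6\Gamma+Q+2,\qquad K=2H\Gamma(4Q+8).
$$

A configuration $(q,c_1,c_2)$ will be represented by three consecutive terms

$$
r,\qquad a=\Gamma(4r+x_1),\qquad b=\Gamma\big(4(q+1)r+x_2\big), \tag{9}
$$

where $x_i/r$ is close to $4^{-c_i}$. To *read $a$ against $r$* is to compute $x_1=a/\Gamma-4r$. To *read $b$ against $r$* is to find the state $q$ for which $x_2=b/\Gamma-4(q+1)r$ lies in $(0,2r)$. Counter $i$ is declared zero if $x_i>r/2$.

Define $\Psi(s,s',s'')$ by the first applicable case below. If a reading fails, put $\Psi=s''$.

1. If $s'=0$, put $\Psi=5\Gamma s''$.
2. If $s=0$, put $\Psi=9\Gamma s'$.
3. If $s''>Ks'$, put $\Psi=8Ks''$.
4. If $s''>Hs'$, call the arguments $(a,b,r')$. Read $a$ and $b$ against $r'/K$, and put $\Psi=\Gamma\big(4r'+K4^{-d_1(q)}x_1\big)$.
5. If $s'>Hs$, call the arguments $(b,r',a')$. Read $b$ against $r'/K$ and $a'$ against $r'$. The state $q$ and the two zero tests determine the next state $q'$, because a branching state changes no counter. Put $\Psi=\Gamma\big(4(q'+1)r'+K4^{-d_2(q)}x_2\big)$.
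6. Otherwise call the arguments $(r,a,b)$ and read $b$ against $r$. Put $\Psi=8Kb$ if $q$ is a halting state, and $\Psi=Kr$ if it is not.

In cases 4 and 5, reading a halting state counts as a failure. This $\Psi$ has the form required in Step 1.

**Step 3: correctness.** Let $(q_n,c_{1,n},c_{2,n})$ be the configuration after $n$ machine steps. Put $(r_n,a_n,b_n)=(s_{3n+1},s_{3n+2},s_{3n+3})$, and define $x_{i,n}$ by (9). We show by induction on the terms that, until the machine halts, all readings are correct and cases 6, 4, 5 apply in rotation after the initial cases 1 and 2.

Cases 1 and 2 give $0<x_{i,0}-r_0\le C/\Gamma$. Suppose all terms so far have been produced as intended. By (8),

$$
0<r_{n+1}/K-r_n\le C/K .
$$

Put $\eta=(4Q+8)C/K$. Reading against $r_{n+1}/K$ in place of $r_n$ changes $x_{i,n}$ by at most $4(Q+1)C/K$. Adding the overshoot in (8) gives

$$
x_{i,n+1}=K4^{-d_i(q_n)}\,(x_{i,n}+\zeta),\qquad|\zeta|\le\eta .
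$$

Since $c_{i,n}\le n$, the normalized value $4^{c_{i,n}}K^{-n}x_{i,n}$ changes by at most $(4/K)^n\eta$ in machine step $n$. Its distance from $r_0$ therefore never exceeds

$$
\frac C\Gamma+2\eta\ \le\ \frac{2C}\Gamma=\frac1{20C}\ \le\ \frac{r_0}{20}.
$$

The same bound holds for $K^{-n}r_n$, and for the normalized values read against $r_{n+1}/K$. In every reading, the ratio of $x_i$ to its reference is thus $4^{-c_i}$ times a factor in $[19/21,\,21/19]$. This ratio lies in $(0,2)$, and it exceeds $1/2$ exactly when $c_i=0$. Hence the next reading is correct.

The bounds $0<x_{i,n}<2r_n$ also give

$$
1<\frac{a_n}{r_n}<6\Gamma<H,\qquad 1<\frac{b_n}{a_n}<Q+2<H,\qquad H<\frac{r_{n+1}}{b_n}<K .
$$

So the intended case applies to the next term. The proviso $\Psi\ge s''$ holds as well. In case 4 we have $\Psi>r'$, in case 5 we have $\Psi>8\Gamma r'>a'$, and in case 6 we have $\Psi>b$. In case 2 we have $s''\le5\Gamma s'+C\le9\Gamma s'$, and cases 1 and 3 are immediate. This completes the induction.

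**Step 4: the goal.** Take the single goal test

$$
(K+1)(v_2+v_3+v_4+v_5)-v_1 .
$$

Until a halting state is read, consecutive positive terms have ratio at most $K$. From round 2 on, the largest coordinate is then at most $K$ times the second largest. While $s_2$ is being written, this uses $v_1\le C\le C^2v_2$. The goal test therefore fires in all these rounds.

Once a halting state is read, cases 6 and 3 make every further term between $8K$ and $9K$ times its predecessor. Within five terms, coordinate 1 exceeds $8K$ times each of the others. The goal test then does not fire.

In either case, $v\in\Omega_{10K}$ from round 2 on. Theorem 1 with $\Lambda=10K$ now gives both assertions. ∎
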